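# Sum of Outer Products Dictionary Learning (SOUP-DILLO) Can Fail to Converge on an Open Set of Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** SOUP-DILLO is an exact block coordinate descent method for $\ell_0$ penalized dictionary learning. Ravishankar, Nadakuditi, and Fessler proved that its accumulation points are critical if none of them has a thresholding tie. They conjectured that such ties have probability zero for continuously distributed data. This paper disproves the conjecture and shows that the guarantee itself fails with positive probability. For all sufficiently large signal dimensions, sample sizes, and dictionary sizes, we construct an open set of real or complex data and initial dictionaries on which the cyclic algorithm, started from zero codes, changes its support forever. Every accumulation point has a tie, and at least one is not critical. The coefficient bound, taken at least as large as the Frobenius norm of the data, is never active. The construction uses the thresholding decisions as a feedback loop that steers coefficients toward the threshold. We also show that, with zero initial codes and an inactive bound, periodic support cycles occur only for a null set of data.

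## I. Introduction

Sparse models learned from data are widely used in signal representation and image reconstruction. Many learning algorithms, starting with K-SVD [2], revise one atom and its coefficients at a time. Exact updates of this kind are cheap and need no step sizes, but a discontinuous penalty makes their convergence delicate.

### A. Dictionary Learning and Ties

The SOUP-DILLO algorithm of Ravishankar, Nadakuditi, and Fessler [1] cycles through the atoms. It computes the coefficients of an atom by hard thresholding at level $\lambda$ and then refits the atom. When a thresholded quantity has magnitude exactly $\lambda$, keeping it and discarding it are equally good. We call this a tie.

Theorem 1(iii) of [1] assumes that no accumulation point has a tie. It concludes that all accumulation points are critical and that successive differences of the iterates vanish. Conjecture 1 of [1] asserts that the assumption holds almost surely when the signals are drawn independently from an absolutely continuous distribution on a ball. This is plausible, since a tie imposes one extra equation. However, accumulation points depend on infinitely many thresholding decisions, and these decisions can enforce that equation.

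### B. Contributions

For all sufficiently large problem sizes, we construct an open set of inputs on which:

- every accumulation point has a tie;
- some accumulation point is not critical;
- successive codes differ by at least $\lambda$ infinitely often.

The set contains inputs with zero initial codes. It is open with respect to the data, the initial dictionary, and the initial codes together, over both $\mathbb R$ and $\mathbb C$. Any coefficient bound $L\ge\|Y\|_F$ is allowed. Thus the no-tie assumption of [1] cannot be removed, even for almost all inputs.

We also prove that, from zero codes and with an inactive bound, no periodic support cycle can produce a failure of positive probability.

### C. Relation to Earlier Works

Powell [3] gave smooth functions on which exact cyclic coordinate descent approaches a loop of non-stationary points. His best known example is destroyed by small perturbations [4], although he also gave a variant that tolerates errors in the iterates. Bolte and Pauwels [5] obtained non-convergence for smooth convex functions. In those works the objective is designed for the purpose. Here it is a standard learning objective, and the failure survives all small changes of the data.

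Positive results that need no assumption on ties modify the updates. Bao et al. [6] prove convergence of a proximal method for the same learning problem. For a fixed dictionary, Hazimeh and Mazumder [7] prove convergence of coordinate descent with additional "spacer" steps, under rank and initialization conditions. We know of no earlier resolution of the conjecture in [1].

Two ideas below come from elsewhere. Proposition 2 is a simple real version of a factorization theorem of Kuo and Wu [8], proved by the familiar device of slowly rotating projections [9]. Keeping an expanding variable bounded through one-bit decisions is the principle behind beta encoders [10].

### D. Organization

Section II recalls the algorithm, and Section III states the results. Section IV describes the construction, and Section V concludes. All proofs are in the supplementary Sections VI and VII.

## II. Problem Formulation and Algorithm

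Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $Y\in\mathbb F^{n\times N}$, and let $L>\lambda>0$. The learning problem is

$$
\text{(P1)}\qquad \min_{D,C}\ \|Y-DC^H\|_F^2+\lambda^2\|C\|_0\quad\text{s.t.}\quad \|d_j\|_2=1,\ \ \|c_j\|_\infty\le L,\ \ 1\le j\le J .
$$

Write $x_j=c_j^H$. One iteration, or *sweep*, gives a *turn* to $j=1,\dots,J$ in order. With $E_j=Y-\sum_{k\ne j}d_kx_k$, the turn has two steps.

1. **Sparse coding.** Compute $d_j^HE_j$, whose entries we call *readings*. Zero those of magnitude below $\lambda$ and truncate magnitudes at $L$. The result is the new $x_j$.
2. **Atom update.** Set $d_j=E_jx_j^H/\|E_jx_j^H\|$. If $x_j=0$, set $d_j=\mathbf e$, the first coordinate vector.

If $x_j\neq0$ and there is no truncation, the second step is

$$
d_j^+=\frac{d_j+h}{\sqrt{1+\|h\|^2}},\qquad h=\frac{(I-d_jd_j^H)E_jx_j^H}{\|x_j\|^2}. \tag{1}
$$

## III. Convergence Analysis

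### A. Definitions and Notations

Let $(C^t,D^t)$ be the iterate after $t$ sweeps, and put $Z^t=D^t(C^t)^H$. A point $(C,D)$ *has a tie* if some $d_j^HE_j$ has an entry of magnitude $\lambda$. As in [1], the point is *critical* if zero is a limiting subgradient of the objective of (P1), with the constraints included as indicator functions.

The nonsmooth terms are separable. By the standard calculus rules [11, Exercise 8.8 and Proposition 10.5], a critical point therefore satisfies

$$
(Y-DC^H)\,c_j\in\mathbb R\,d_j\qquad\text{for all }j. \tag{2}
$$

### B. Results for (P1)

**Theorem 1.** *There are absolute constants $n_0,N_0,J_0,L_0$ with the following property. Let $n\ge n_0$, $N\ge N_0$, $J\ge J_0$, and $\lambda>0$. There is a point $(Y^\circ,D^\circ,0)$ with $\|Y^\circ\|_F<L_0\lambda$, and a neighborhood $\mathcal U$ of it among all inputs $(Y,D^0,C^0)$ over $\mathbb F$ with unit norm atoms, such that for every input in $\mathcal U$ and every $L\ge\|Y\|_F$:*

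1. *Every accumulation point of the SOUP-DILLO iterates has a tie.*
2. *Some accumulation point is not critical.*
3. *Each of the inequalities $\|C^t-C^{t-1}\|_F\ge\lambda$ and $\|Z^t-Z^{t-1}\|_F\ge\lambda/2$ holds infinitely often.*
4. *The bound $L$ is never active.*

The three sizes may be chosen independently, so the usual regime $N\gg J>n$ is included. The proof does not depend on how exact ties are broken. Since $\mathcal U$ is open, we obtain the following consequence.

**Corollary 1.** *Conjecture 1 of [1] is false. For the sizes in Theorem 1, let the signals be independent and uniform on a ball centered at zero of radius at least $L_0\lambda$. Take $L\ge L_0\lambda$ and $C^0=0$. Let $D^0=D^\circ$, or draw its atoms independently and uniformly from the sphere. Then Statements 1–4 hold with positive probability.*

The next result explains why the example needs feedback rather than a fixed cycle.

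**Theorem 2.** *Fix any problem sizes, $\lambda$, and $D^0$, and let $C^0=0$. Consider the data for which the bound is never active and the sequence $\operatorname{supp}C^t$ is eventually periodic but not eventually constant. These data form a Lebesgue null set.*

## IV. Construction and Properties

By scaling, we take $\lambda=1$. We ignore the bound $L$ until Section VII. This section builds a *core* instance with nonzero codes, which Section VII then reaches from zero codes.

### A. The Core

Fix real orthonormal vectors $\bar u,\bar w,\bar z,\bar g_1,\dots,\bar g_M$. The core has one signal $y\approx\bar u+\bar w$ and $N_c$ further signals, called *cells*. Its atoms, in sweep order, are five *carriers* and $M$ *relays* $g_k\approx\bar g_k$.

Carriers 1, 3, 4 have *type $u$* and stay near $\bar u$. Carriers 2, 5 have *type $w$* and stay near $\bar w$. These barred vectors are the *reference atoms*. Let $p(a)$ be the closest carrier of the other type that precedes $a$ cyclically:

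$$
p(1)=5,\qquad p(2)=1,\qquad p(3)=p(4)=2,\qquad p(5)=4 .
$$

Every cell uses every core atom. The signal $y$ uses no relay and at most one carrier of each type, called a *holder*. The coefficient $x_{a0}$ of holder $a$ on $y$ is close to 1. The other carriers are *idle*. A *home state* consists of data, atoms, and codes with this support at the start of a sweep, with holders 1 and 5.

Small cell residuals push the carriers by amounts of order $\epsilon$, orthogonally to the span of the atoms. This changes the readings on $y$ by order $\epsilon^2$. A sufficiently displaced holder drops its coefficient, and the next carrier of its type picks it up. To sustain this as $\epsilon\to0$, the excess of the readings over 1 must be kept at order $\epsilon^2$.

### B. A Scalar Model

The following model, derived in Section VI-C, describes the motion. Carrier $a$ has a real *position* $\xi_a$, in units of $\epsilon$, and a complex *margin* $\mu_a$, in units of $\epsilon^2$. A holder also stores a value $m_a$. Write $\xi_a^-$ for the position of $a$ just before its latest turn. Fix a small $\kappa>0$.

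At its turn, carrier $a$ receives a real *push* $s$. It is *tested* if it is a holder or if its type has no holder. With $b$ the holder of the other type, the test value is

$$
m=\mu_b-\tfrac12\xi_a^2-\xi_a\xi_b . \tag{3}
$$

This represents a reading $1+\epsilon^2m$, so positive $\operatorname{Re}m$ calls for holding. If $a$ holds, then $m_a=m$ and

$$
\xi_a^+=(1-\kappa)(\xi_a+s)-\kappa\xi_b,\qquad 
\mu_a^+=(1-\kappa)\big(\mu_a+\xi^-_{p(a)}s\big)+\kappa\big(m_b-\tfrac12\xi_b^2\big). \tag{4}
$$

Otherwise,

$$
\xi_a^+=\xi_a+s,\qquad \mu_a^+=\mu_a+\xi^-_{p(a)}s. \tag{5}
$$

The model is *at rest* if all $\xi_a$ and $\xi_a^-$ vanish and there are two holders $a,b$, with $m_a=\mu_b$ and $m_b=\mu_a$. Define

$$
V(\mu)=\min_{\varphi,\varphi'\in\mathbb R}\ \sum_{a=1,3,4}|\mu_a-1-i\varphi|^2+\sum_{a=2,5}|\mu_a-1-i\varphi'|^2,
\qquad \Pi\mu=(\mu_4,\mu_5,\mu_1,\mu_3,\mu_2).
$$

**Proposition 1.** *There is an integer $P$ such that, for all small $\kappa$, there are pushes $S_a(t)$ for sweeps $1\le t\le P$ and four patterns of decisions with the properties below. The patterns branch only at two tests, called probes. Their outcomes are denoted by $\sigma_4,\sigma_2\in\{\pm1\}$, where $+1$ means "hold".*

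*Start at rest with holders 1 and 5, with $V(\mu)\le1/16$ and $|\mu_a|\le2$. Impose any of the four patterns.*

1. *There is always a holder, and it gets no turn while the other type has none. The probe with outcome $\sigma_b$ has $\operatorname{Re}m=\operatorname{Re}\mu_b-1+O(\kappa)$. At every other test, $\operatorname{Re}m\ge1/8$ if the decision is to hold, and $\operatorname{Re}m\le-1/8$ otherwise.*
2. *Every carrier holds at some time, and some sweep ends with 4 as the only holder. Carrier 3 holds at exactly one turn, in a sweep $\ell<P$ common to all patterns. That turn starts with $\xi_3=\xi_5=0$, other holder 5, and push $2/(1-\kappa)$.*
3. *During the first sweep and the last two, the model is at rest with holders 1 and 5 and no pushes. With $\sigma=(0,\sigma_2,0,\sigma_4,0)$, the final margins are*
$$
\mu+\kappa(\Pi\mu-\mu)-\tfrac52\kappa\sigma+O(\kappa^2). \tag{6}
$$

The second term of (6) averages the margins within each type. The third is negative feedback toward $\operatorname{Re}\mu_b=1$.

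### C. Generating the Pushes

Let $N_c=3(P+5)$ and $\alpha=\sqrt{1/\kappa-1}$. Choose an orthonormal basis of $\mathbb R^{N_c}$ consisting of $f_1,\dots,f_5$, $\phi_0,\dots,\phi_{P-1}$, and further *spare* vectors, such that no $f_a$ has a zero entry. The *reference row* of carrier $a$ on the cells is $\alpha f_a^T$. For small $\kappa$, its entries have magnitude at least 3.

Let $R$ be the residual matrix of the cells, and let $\Lambda$ be large. The *contents* of $R$ are

$$
s_a=Rf_a/\alpha\quad(\text{ports}),\qquad z_i=R\phi_i/\Lambda\quad(\text{tape}),
$$

together with the images under $R$ of the spare vectors. We want the relays to erase the spare contents and to perform, simultaneously,

$$
z_i\leftarrow\theta z_{i-1}+\beta\,\mathbf 1_{\{i=\ell\}}s_3\quad(i\bmod P),\qquad 
s_a\leftarrow\sum_{i=0}^{P-1}\theta^{-i}S_a(i+2)\,z_i , \tag{7}
$$

where $S_a(P+1)=0$. A pulse placed in $z_0$ then circulates and plays the pushes of Proposition 1. The term with $\beta>0$ will make this pulse decay more slowly than errors elsewhere on the tape.

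The map (7) has the form $R\mapsto RT$. For $\theta^P\ge1/2$, we have $\|T\|\le\theta+O(\alpha/\Lambda)+\beta\Lambda/\alpha$. Thus $\|T\|<1$ if we choose $\theta<1$, then $\Lambda$ large, and then $\beta$ small.

**Proposition 2.** *Let $H\subset\mathbb R^{3k}$ have dimension $k$, with orthogonal projector $P_H$. If $T=P_HTP_H$ and $\|T\|<1$, then $T$ is a finite product of orthogonal projectors onto hyperplanes.*

Write $T=Q_1\cdots Q_M$ with $Q_k=I-\psi_k\psi_k^T/\|\psi_k\|^2$. The reference row of relay $k$ is $\psi_k^T$. A small common rotation of the basis and the $\psi_k$ makes all entries of the $\psi_k$ nonzero.

The matrix $\Psi=[\psi_1,\dots,\psi_M]$ has rank $N_c$, since $T$ fixes no nonzero vector. After scaling the $\psi_k$, all entries of all reference rows have magnitude at least 2, and

$$
\Psi\Psi^T\succeq100\,\alpha^2I. \tag{8}
$$

### D. Stability of the Core

Let $\mathcal S_\epsilon$ be the home state with the reference atoms, the reference rows, and

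$$
x_{10}=x_{50}=1+\epsilon^2,\qquad y=(1+\epsilon^2)(\bar u+\bar w),\qquad R=\Lambda\epsilon\,\bar z\phi_0^T .
$$

**Proposition 3.** *The constants and $\epsilon>0$ can be chosen so that $\mathcal S_\epsilon$ has a neighborhood among home states, with a radius valid for all large $n$, from which the algorithm behaves as follows.*

1. *Each successive block of $P$ sweeps follows one of the four patterns.*
2. *Up to phases, the atoms and their cell rows stay within $1/10$ of the reference values.*
3. *The cell residuals tend to zero, and $|x_{a0}|\to1$ for holders. When there are two holders, the residual of $y$ is $o(1)$. Otherwise it is within $o(1)$ of a unit multiple of each carrier of the missing type. These errors are below $1/10$ after every turn.*

## V. Conclusions

Thresholding decisions can drive SOUP-DILLO toward a tie and keep it away from criticality along a subsequence, on an open set of inputs. A general guarantee for the cyclic method therefore needs more than continuously distributed data and a random initial dictionary.

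The sizes in the example are large, and we have not estimated the failure probability. The result does not address small dimensions, a prescribed initial dictionary such as the DCT, or random update orders.

## Supplementary Material

## VI. Proofs of Propositions 1–3

### A. Proof of Proposition 1

We use three operations. Each starts at rest and is followed by two sweeps without pushes, which restore rest. The margins will move by $O(\kappa)$ in total, so their real parts stay within $O(\kappa)$ of $[3/4,5/4]$.

**Adjustment.** Suppose $a$ and $b=p(a)$ are idle. In sweeps 1, 3, 5, 7 of the operation, push $b$ by $1$, $a$ by $c$, $b$ by $-1$, and $a$ by $-c$. By (5), this adds $c$ to $\mu_a$. Nothing else changes, because $p(b)\ne a$.

**Shake of amplitude $A\in\{\sqrt2,2\}$.** At six consecutive turns, give $a$ the pushes

$$
s_k=\frac{\zeta_k}{1-\kappa}-(1-\kappa)\zeta_{k-1},\qquad 
(\zeta_0,\dots,\zeta_6)=A\,\big(0,-\tfrac12,0,-\tfrac12,0,1,0\big).
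$$

They sum to zero, so the shake has no net effect if $a$ is idle.

Suppose instead that the holders are $a$ and $b=p(a)$. Their turns alternate. By (4), while $a$ holds, $\xi_a+\xi_b=\zeta_k$ after its $k$th turn. After the following turn of $b$, we have $\xi_b=-\kappa\sum_{l\le k}\zeta_l$. The sixth turn thus starts with $\xi_b=0$ and $\xi_a=-s_6$. All positions return to zero whether or not $a$ holds at that turn.

The $k$th test of $a$ has value $\mu_b-\zeta_{k-1}^2/2+O(\kappa)$, and each test of $b$ has value $\mu_a+O(\kappa)$. All have real part at least $1/8$, except possibly the sixth test of $a$. For $A=2$, that test has real part below $-1/8$. For $A=\sqrt2$, it is a probe.

Up to $O(\kappa^2)$, the total change of $\mu_a$ is

$$
-\kappa\sum_{k=1}^6(\zeta_k-\zeta_{k-1})\sum_{l\le k-2}\zeta_l=\kappa\sum_{l\le4}\zeta_l\zeta_{l+1}=0 .
$$

If $a$ holds at turn $k$, the next turn of $b$ lowers $\mu_b$ by $\kappa(\zeta_{k-1}^2+\zeta_k^2)/2+O(\kappa^2)$. To this accuracy, the total loss of $\mu_b$ is $\kappa A^2$ if $a$ drops at the sixth turn, and $\frac32\kappa A^2$ otherwise.

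After a drop, the next carrier $a'$ of the same type gets its turn before $b$. Its test value is $\mu_b$, so it holds, and

$$
\mu_{a'}^+=\mu_{a'}+\kappa(\mu_a-\mu_{a'})+O(\kappa^2). \tag{9}
$$

A *double shake* is a shake of amplitude $\sqrt2$ followed by one of amplitude 2. It always transfers the coefficient. The loss of $\mu_b$ is $2\kappa$ if the probe drops, and $3\kappa+4\kappa=7\kappa$ if it holds.

**Transit.** With holders 1 and 5, shake 1 with amplitude 2. In the sweep where 1 drops and 3 picks up, push 3 by $2/(1-\kappa)$ and 5 by $2\kappa/(1-\kappa)$. This gives $\xi_3=2$ and $\xi_5=0$. Carrier 5 has test value $\mu_3$ and holds, and $\mu_5$ loses a further $2\kappa$.

In the next sweep, push 3 by $-2$. Its test value is $\mu_5-2$, so it drops and returns to position zero. Carrier 4 picks up. Both transfers obey (9), and the total loss of $\mu_5$ is $6\kappa+O(\kappa^2)$.

**The program.** Perform the following four rounds, with one sweep at rest before them and two after.

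| Holders | First | Then | Transfer | Loss, up to $O(\kappa^2)$ |
|---|---|---|---|---|
| 1, 5 | add $\frac92\kappa$ to $\mu_4$ | transit | $1\to3\to4$ | $6\kappa$ from $\mu_5$ |
| 4, 5 | add $\frac92\kappa$ to $\mu_2$ | double shake of 5 | $5\to2$ | $2\kappa$ or $7\kappa$ from $\mu_4$ |
| 4, 2 | add $4\kappa$ to $\mu_1$ | double shake of 4 | $4\to1$ | $2\kappa$ or $7\kappa$ from $\mu_2$ |
| 1, 2 | add $6\kappa$ to $\mu_5$ | shake of 2, $A=2$ | $2\to5$ | $4\kappa$ from $\mu_1$ |

In each adjustment, $a$ and $p(a)$ are idle. In each shake, $p(a)$ is the other holder. The transfer $5\to2$ crosses the end of a sweep, with 4 as the only holder. Adding the adjustments, the losses, and (9) gives (6). ∎

### B. Proof of Proposition 2

Let $U:F\to F'$ be an isometry between orthogonal subspaces of equal dimension. Put $F_\vartheta=\{x\cos\vartheta+Ux\sin\vartheta:x\in F\}$. Projecting successively onto $F_{j\pi/(2q)}$ for $j=0,\dots,q$ gives the map $\rho UP_F$, where $\rho=\cos^q(\pi/(2q))$. Choose $q$ with $\rho^2>\|T\|$, and let $T_1=\rho^{-2}T|_H$.

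Split the space into orthogonal copies $H,H',H''$ of $H$. First move $H$ to $H'$ in this way. Then move $H'$ into $H\oplus H''$ by the isometry $x\mapsto(T_1x,(I-T_1^TT_1)^{1/2}x)$. Finally, project onto $H$. The product is $T$, and each orthogonal projector used is a product of hyperplane projectors. ∎

### C. Proof of Proposition 3

We show that a region of rescaled states is mapped into itself by every $P$ sweeps. For now, $n$ is fixed.

#### 1) Limit Equations

Consider a sequence of home states and scales $\epsilon\to0$, with atoms and cell rows converging to the reference values. Let $u,w,g_k$ be the initial values of carrier 1, carrier 5, and the relays, and let $W$ be their span. The *base* of a carrier is $u$ or $w$, according to its type. The base of a relay is its initial value. Let $\delta_j$ be atom $j$ minus its base, and put $\Delta=y-u-w$.

Call a sequence of vectors $v$ *tame* if the limits

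$$
v^\perp=\lim P_{W^\perp}v/\epsilon,\qquad v^u\bar u+v^w\bar w+v^G=\lim P_Wv/\epsilon^2
$$

exist, where $v^G\in\operatorname{span}\{\bar g_k\}$. Assume that $\Delta$, the $\delta_j$, and the columns of $R$ are tame, and that $(x_{a0}-1)/\epsilon^2\to m_a$ for holders. For a carrier of type $u$, put

$$
\xi_a=\delta_a^\perp,\qquad \eta_a=\delta_a^u,\qquad \mu_a=(\Delta-\delta_a)^w,\qquad \pi_a=-s_a^w .
$$

For type $w$, exchange $u$ and $w$ here and below. Pass to a subsequence on which all decisions in the next $P$ sweeps are fixed. The following computations show that tameness persists as long as those decisions follow a pattern.

For tame $v$ and a carrier $a$ of type $u$,

$$
d_a^Hv/\epsilon^2\to v^u+\xi_a^Hv^\perp. \tag{10}
$$

Hence $I-d_ad_a^H$ replaces $v^u$ by $-\xi_a^Hv^\perp$ and preserves the other limits. The same holds for a relay and the component along its base.

Sparse coding applies this projector to $R$ and changes the cell coefficients by $O(\epsilon^2)$, so they remain nonzero. By (1), the atom then moves by $h-\frac12\|h\|^2d_j+O(\epsilon^3)$. This increment, times the cell row, is subtracted from $R$.

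The residual of $y$ tends either to zero or to the reference atom of the missing type. Thus relays and untested carriers read $o(1)$ on $y$ and do not use it. For a tested carrier $a$ with other holder $b$, the column of $E_a$ at $y$ is $d_a+v$, where

$$
v=\Delta-\delta_a-\delta_b-(x_{b0}-1)d_b
$$

is tame. By (10), the reading is $1+\epsilon^2(m+o(1))$, with

$$
m=\mu_b-\eta_a+\xi_a^H(\Delta^\perp-\xi_a-\xi_b). \tag{11}
$$

Holding therefore implies $\operatorname{Re}m\ge0$, and not holding implies $\operatorname{Re}m\le0$.

If $a$ holds, then $\|x_a\|^2\to\alpha^2+1=1/\kappa$. So $h$ has the same limits as $(I-d_ad_a^H)((1-\kappa)s_a+\kappa v)$. Since $v^w=\mu_a-\eta_b-m_b$, we get

$$
\xi_a^+=(1-\kappa)(\xi_a+s_a^\perp)+\kappa(\Delta^\perp-\xi_b),\qquad 
\mu_a^+=(1-\kappa)(\mu_a+\pi_a)+\kappa(m_b+\eta_b). \tag{12}
$$

If $a$ does not hold, these formulas apply with $\kappa$ replaced by zero. In both cases $h^\perp=\xi_a^+-\xi_a$, and

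$$
\eta_a^+=\eta_a-\xi_a^Hh^\perp-\tfrac12\|h^\perp\|^2,\qquad (s_a^\perp)^+=s_a^\perp-h^\perp. \tag{13}
$$

In the limit, the atom update of carrier $a$ changes no content except $s_a$. In particular, a carrier that does not hold leaves $s_a^\perp=0$.

Relay $k$ multiplies each limit component of $R$ on the right by $Q_k$, with one exception. The component along $\bar g_k$ is overwritten by a quadratic expression in the $\perp$ limits. Consequently:

- The relays apply (7) to the $\perp$, $u$, and $w$ components.
- At the end of each sweep, the $G$ components of $R$ are bounded in terms of the $\perp$ limits alone.

Finally, carrier $p(a)$ overwrites its own type's component in all contents, and (7) loads the ports only from the tape. Therefore

$$
\pi_a=(\xi_{p(a)}^-)^Hs_a^\perp \tag{14}
$$

at every carrier turn except the very first.

#### 2) The Invariant Region

The algorithm commutes with $(d_j,x_j)\mapsto(e^{i\varphi}d_j,e^{-i\varphi}x_j)$ as long as no row vanishes. We normalize home states so that $x_{10}$, $x_{50}$, $d_1^Hd_3$, $d_1^Hd_4$, and $d_5^Hd_2$ are positive.

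For such a state, put $\epsilon=\|z_0\|$, $u=d_1$, $w=d_5$, and $G=[g_1,\dots,g_M]$. Define

$$
\begin{aligned}
q_a&=d_a,&\mu_a&=w^H(y-w-d_a)/\epsilon^2&&\text{for type }u,\\
q_a&=y-d_a,&\mu_a&=u^H(y-u-d_a)/\epsilon^2&&\text{for type }w.
\end{aligned}
$$

The region is given by $\epsilon>0$ and the following conditions.

- **(K1)** $\|z_i\|\le r^4\epsilon$ for $i\ne0$. Ports and spare contents have norm at most $r^3\epsilon$.
- **(K2)** $\|q_a-q_b\|\le r^2\epsilon$ for all carriers $a,b$.
- **(K3)** $|u^Hv|,|w^Hv|\le r\epsilon^2$ whenever $v$ is a content or the residual of $y$.
- **(K4)** $V(\mu)\le1/16$.
- **(K5)** $\|G^Hv\|\le\Gamma_1\epsilon^2$ for every content $v$, and $\|G^H(q_a-q_b)\|\le\Gamma_2\epsilon^2$.

The constants are chosen in this order: $\kappa$ small; $r$ small; $\theta<1$ with $\theta^P\ge1-r$; $\Lambda$ large; $\beta>0$ small, with $\beta<\min(r^3,\theta-\theta^P)$; the relays; $\Gamma_1$; and $\Gamma_2$.

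**Claim.** *There is $\gamma\in(0,1/20)$ with the following property. Suppose a state in the region has $\epsilon\le\gamma$, and its atoms and cell rows are within $\gamma$ of the reference values. Then the next $P$ sweeps follow a pattern and, after normalization, end in the region with scale $\epsilon'\le\theta\epsilon$. During these sweeps, the movements of atoms and cell rows and the errors in Statement 3 are at most $\sqrt\epsilon$.*

#### 3) Proof of the Claim

Suppose there are counterexamples with $\gamma\to0$.

By (K3), the rescaled holder coefficients $m_a=(x_{a0}-1)/\epsilon^2$ satisfy

$$
|\mu_5-m_1-m_5u^Hw|\le r,\qquad |\mu_1-m_5-m_1w^Hu|\le r.
$$

They are real, and $u^Hw\to0$. Hence (K4) bounds them and gives $|\mu_a|\le2$ in the limit. By the normalization, the inner product of $\delta_a$ with its base is $-\|\delta_a\|^2/2$. Together with (K1)–(K5), this bounds all the rescaled quantities of Part 1. So Part 1 applies along a subsequence, and $z=z_0^\perp$ is a unit vector.

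It suffices to verify the final inequalities strictly in the limit. The movements and errors in the Claim are then $O(\epsilon)$ by tameness. Constants in $O(r^k)$ below depend only on $\kappa$, because the coefficients of (7) are bounded.

*Decisions.* Compare the limit run with the scalar run that starts at rest with the same margins. As long as the decisions follow a pattern, port 3 feeds the $\perp$ component of the tape only in sweep $\ell$. By (7), (K1), and $\beta<r^3$, the pushes are then $s_a^\perp=S_a(t)z+O(r^3)$. Also $\Delta^\perp=O(r^2)$.

Induction on the turns, using (11)–(14), gives

$$
\xi_a=\xi_a^{\rm sc}z+O(r^2),\quad 
\eta_a=-\tfrac12(\xi_a^{\rm sc})^2+O(r^2),\quad 
\mu_a=\mu_a^{\rm sc}+O(r),\quad m=m^{\rm sc}+O(r), \tag{15}
$$

where "sc" marks the scalar run. By Statement 1 of Proposition 1, the next decision also follows a pattern. Thus all $P$ sweeps do. We take $r$ so small that every $O(r)$ error in this proof is at most $\kappa^2$. The probe outcomes then satisfy

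$$
\sigma_b(\operatorname{Re}\mu_b-1)\ge|\operatorname{Re}\mu_b-1|-O(\kappa),\qquad b=2,4. \tag{16}
$$

*Scale and (K1).* By (12) and (13), port 3 contains $\frac{2\kappa}{1-\kappa}z+O(r^2)$ after its turn in sweep $\ell$. The relays add $\beta$ times this vector to the circulating pulse. Hence

$$
\varrho:=\lim\frac{\epsilon'}{\epsilon}
=\Big\|\theta^Pz+\beta\theta^{P-\ell}\Big(\tfrac{2\kappa}{1-\kappa}z+O(r^2)\Big)\Big\|\in(\theta^P,\theta).
$$

The other tape entries return multiplied by exactly $\theta^P<\varrho$. The final ports are $O(r^4)$, and the spare contents vanish. So (K1) holds strictly. Note that $\varrho=1+O(r)$.

*Change of base.* The final normalization uses phases $1+O(\epsilon^2)$. These alter only the components $\eta_a$, and they leave residuals unchanged. By (10) and (15), passing to the new $u,w$ changes the rescaled inner products in (K3) by $O(r^2)$.

The newly defined margin of a carrier of type $u$ tends to

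$$
\varrho^{-2}\big(\mu_a-i\operatorname{Im}m_5+O(r^2)\big),
$$

with $\mu_a,m_5$ taken at the end of the run. The analogous formula holds for type $w$. A common imaginary shift within a type does not affect $V$. Passing to the new $G$ changes the rescaled quantities in (K5) by amounts bounded independently of $\Gamma_1,\Gamma_2$.

*Condition (K2).* Without pushes, (12) says that a holder replaces $(q_a-u)^\perp$ by

$$
(1-\kappa)(q_a-u)^\perp+\kappa(q_b-u)^\perp .
$$

After the first sweep, both holders carry positive weight on the initial value of carrier 1. Every later holder acquires such weight, and all five carriers hold. Thus $P$ sweeps shrink the diameter of the five values by a factor $\chi<1$ that depends only on $\kappa$.

The nominal pushes contribute zero at the end, by Proposition 1. Their errors contribute $O(r^3)$. By linearity, the final diameter is at most $\chi r^2+O(r^3)<\varrho r^2$.

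*Condition (K3).* In the last two sweeps, $\xi_a$, $\eta_a$, $s_a^\perp$, and $\pi_a$ are all $O(r^2)$. By (11) and (12), the relations $m_1=\mu_5+O(r^2)$ and $m_5=\mu_1+O(r^2)$ hold after the first of these sweeps and persist.

The $u$ and $w$ components of the residual of $y$ are $\mu_5-\eta_1-m_1$ and $\mu_1-\eta_5-m_5$. Both are therefore $O(r^2)$. In the last sweep, the carriers overwrite the $u,w$ components of all contents by $O(r^2)$, and their own increments have components of that size. The map (7) preserves this bound. So (K3) holds strictly.

*Condition (K4).* Let $\nu$ be $\mu-\mathbf 1$ with its mean imaginary part removed within each type, so that $V=\|\nu\|^2$. Equations (6), (15), (16) and the change of base give

$$
V'\le V-\kappa\Big(\|\Pi\nu-\nu\|^2+5|\operatorname{Re}\nu_2|+5|\operatorname{Re}\nu_4|\Big)+O(\kappa^2),
$$

with an absolute implied constant.

The quadratic form $\|\Pi\nu-\nu\|^2+|\operatorname{Re}\nu_2|^2+|\operatorname{Re}\nu_4|^2$ is positive definite on such vectors $\nu$. Indeed, if it vanishes, then $\nu$ is constant within each type, hence real, hence zero. Since $\|\nu\|\le1/4$, we obtain $V'\le(1-c\kappa)V+O(\kappa^2)$ for an absolute $c>0$. This is below $1/16$ for small $\kappa$.

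*Condition (K5).* By Part 1, the $G$ components of the contents at the ends of sweeps are bounded independently of $\Gamma_1,\Gamma_2$. A large $\Gamma_1$ therefore gives the first inequality strictly.

The vectors $(q_a-u)^G$ obey the same averaging rule as in (K2), with pushes bounded independently of $\Gamma_2$. Their new rescaled diameter is at most $\theta^{-2P}(\chi\Gamma_2+c')$, where $c'$ does not depend on $\Gamma_2$. For small $r$ we have $\chi<\theta^{2P}$, so a large $\Gamma_2$ suffices.

All conclusions of the Claim thus hold far along the subsequence. This is a contradiction.

#### 4) Completion of the Proof

For small $\epsilon$, the state $\mathcal S_\epsilon$ satisfies (K1)–(K5) strictly. Indeed, all its margins equal 1, and $\|q_a-q_b\|\le\sqrt2\epsilon^2$. Also require $\sqrt\epsilon/(1-\sqrt\theta)<\gamma/4$.

All nearby home states then lie in the region after normalization. Their scales decrease geometrically and their total movement is below $\gamma/2$, so the Claim applies forever. This proves Statements 1–3.

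Finally, apply this argument in the dimension $n_1$ equal to $M+3$ plus the number of core atoms and core signals. In any larger dimension, a unitary map fixing the barred vectors moves a given core state into that $n_1$-dimensional space. It preserves the distance to $\mathcal S_\epsilon$ and commutes with the updates. So one radius works for all $n\ge n_1$. ∎

## VII. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

We add signals and atoms so that one sweep from zero codes brings the core near $\mathcal S_\epsilon$. The additions then detach from it.

Let $Y_c$, $\bar d_j$, and $\bar x_j$ be the data, atoms, and rows of $\mathcal S_\epsilon$. Choose the barred vectors of Section IV-A orthogonal to $\mathbf e$.

#### 1) Initial Core Atoms

We need real unit vectors $d_j^0$ with two properties.

- **(a)** The row $(d_j^0)^T\big(Y_c-\sum_{i<j}\bar d_i\bar x_i\big)$ has no entry of magnitude 1, and thresholding it gives $\bar x_j$.
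- **(b)** The numbers $\omega_j=(d_j^0)^T\bar d_j$ lie in $[1/2,1]$, and $|(d_i^0)^T\bar d_j|\le0.9\,\omega_j$ for $i<j$.

For carrier 5 and the relays, take $d_j^0=\bar d_j$. For carriers 1–4, start respectively from

$$
\tfrac12(\bar u+\bar w),\qquad \tfrac34\bar w,\qquad \tfrac23\bar u,\qquad \tfrac34\bar u .
$$

The five readings on $y$ are $1+\epsilon^2$, $\frac34(1+\epsilon^2)$, $0$, $0$, and $1+\epsilon^2$, as required.

The cell readings of carriers 1–4 differ from their targets by less than $5\alpha$ in norm. By (8), each can be corrected exactly by adding a vector in $\operatorname{span}\{\bar g_k\}$ of norm at most $1/2$. The resulting vector has norm below 1, and we add a multiple of $\mathbf e$ to make it a unit vector. Property (b) follows from the displayed coefficients, the largest ratio being $8/9$.

#### 2) Auxiliary Signals and the First Sweep

Put $A_j=1.1/\omega_j\le2.2$. For each core atom $j$, add $K$ pairs of signals

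$$
y'=A_j\bar d_j+100\,o,\qquad y''=(A_j-\tfrac12)\bar d_j+100\,o .
$$

Each pair has its own unit vector $o$, orthogonal to all vectors used so far. Each pair also has its own atom, an *absorber*, initialized at $o$. The $K$ absorbers belonging to $j$ follow $j$ directly in the sweep order.

Start from $C^0=0$. We analyze the first sweep as $K\to\infty$, by induction on $j$.

Atom $j$ reads $1.1$ on each of its signals $y'$ and at most $0.85$ on each $y''$. By (b), its readings on later pairs have magnitude at most $0.99$. Earlier pairs have residuals of norm below 1. By (a), its coefficients on the core are $\bar x_j+o(1)$, with the correct support.

Its updated direction is that of

$$
1.1\Big(KA_j\bar d_j+100\sum o\Big)+O(1).
$$

Since $\|\sum o\|=\sqrt K$, the updated atom is $\bar d_j+o(1)$.

Each following absorber reads $100+o(1)$ on its own pair and less than 1 in magnitude elsewhere. Up to $o(1)$, the two residuals it meets are $v\mp0.3\,\bar d_j$, where $v=(A_j-0.8)\bar d_j+100\,o$. It subtracts $100\,v/\|v\|+o(1)$ from both. Because $0\le\|v\|-100<0.01$, the new residuals are within $0.01+o(1)$ of $\mp0.3\,\bar d_j$. This completes the induction.

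Fix $K$ large. The first sweep then puts the core in the neighborhood of Proposition 3. It leaves the pair residuals at distance below $0.015$ from $\mp0.3\,\bar d_j$.

To reach any larger sizes, append zero coordinates, zero signals, and final atoms equal to $\mathbf e$. This defines $(Y^\circ,D^\circ)$, and the padding does not change $\|Y^\circ\|_F$.

No reading in the first sweep has magnitude 1. That sweep is therefore continuous in $(Y,D^0,C^0)$ at $(Y^\circ,D^\circ,0)$, with locally constant supports. The same conclusions hold on a neighborhood $\mathcal U$ over $\mathbb F$.

#### 3) Later Sweeps

We check by induction on the turns that the core now evolves as it would alone. An atom cannot start using a signal whose residual has norm below 1.

At the second turn of core atom $j$, the columns of $E_j$ at each of its pairs have norms below $0.82$ and $0.32$. It therefore drops $y'$ before its atom update. From then on, the pair uses only its absorber and has total squared residual below $0.82^2+0.32^2<1$. This bound persists. Both readings of the absorber exceed 90, so its exact updates keep the same support and cannot increase the squared residual.

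The relation $\|y''-xd\|<1$, for an absorber $d$ with coefficient $x$, gives $|\bar u^Hd|,|\bar w^Hd|<0.03$. By Proposition 3, the residual of $y$ is within $1/5$ of zero or of a unit multiple of $\bar u$ or $\bar w$. Hence no absorber uses $y$, and neither does a padding atom $\mathbf e$. All other residuals have norm below 1. This completes the induction.

All readings are bounded independently of $K$, whereas $\|Y\|_F\ge99\sqrt K$. For large $K$, Statement 4 follows.

#### 4) Accumulation Points

Take any accumulation point, and pass to a subsequence with a fixed set of holders. We apply Statement 3 of Proposition 3.

If there are two holders, the limiting residual of $y$ is zero and their coefficients have magnitude 1. Otherwise, the residual is a unit multiple of an idle carrier. In either case some reading has magnitude 1. This proves Statement 1.

Infinitely many sweeps end with 4 as the only holder. At an accumulation point of these bounded iterates, the cell residuals vanish and the residual of $y$ is a unit multiple of $d_5$. Carrier 4 uses only $y$ and the cells, and $|x_{40}|=1$. Thus $(Y-DC^H)c_4$ is a unit multiple of $d_5$, where the indices denote carriers. Since $|d_4^Hd_5|<1/2$, condition (2) fails. This proves Statement 2.

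In every block of $P$ sweeps, a coefficient of magnitude at least 1 is set to zero. Moreover, the residual of $y$ at the ends of sweeps passes from norm below $1/10$ to norm above $9/10$. This proves Statement 3. ∎

### B. Proof of Theorem 2

Consider the algorithm without the bound. When a coefficient changes from zero to a nonzero value $x$, it contributes a decrease of $|x|^2-\lambda^2\ge0$ to the objective. The other entries cause no increase, and the objective converges. So if the support changes infinitely often, the magnitudes of entering coefficients tend to $\lambda$.

Suppose $Y$ and $cY$, with $c>0$, generate the same support sequence, and that it is not eventually constant. Since $C^0=0$, induction shows that the two runs have the same atoms and that their codes differ by the factor $c$. The preceding limit gives $c\lambda=\lambda$, so $c=1$.

There are only countably many eventually periodic support sequences. The set of data in question therefore meets each ray from the origin in a countable set. For the algorithm without the bound it is a Borel set, because the updates are Borel maps. Integration in polar coordinates shows that it has measure zero. ∎
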